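# Description length of the Duncan–Mortensen–Zakai solution for locally coupled diffusions in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to the constant in an exponent, how many bits are needed to store the nonlinear filter of a class of locally coupled diffusions at a fixed time. The signal has $d$ coordinates with independent initial values and one-way couplings along a graph of bounded degree. Each coordinate has its own sensor, of at least quadratic growth. The drift is Lipschitz, and all coefficients are sums of polynomials and trigonometric polynomials. For large $L=\log(d/\varepsilon)$, we show that $d\exp(C\sqrt L)$ bits describe the conditional density within total variation distance $\varepsilon$. Conversely, if the coupling is nonconstant and the sensor is not a quadratic polynomial, every representation needs $d\exp(c\sqrt L)$ bits. On chains, the lower bound holds for all $\varepsilon\le1/3$ with $L\le d^2$, so it applies at constant accuracy. On general networks with enough long directed paths, it holds for $\varepsilon\le d^{-C}$. No mixing or weak coupling is assumed. In particular, for the cubic sensor chain and a multi-mode chain with independent initial coordinates, no filter with $d\,\mathrm{polylog}\,d$ bits of memory reconstructs the conditional density as $d\to\infty$.

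## 1 Introduction

Nonlinear filtering asks for the law of a hidden diffusion given a noisy record of it. We consider the model

$$
dx_t=f(x_t)\,dt+dv_t,\qquad dy_t=h(x_t)\,dt+dw_t,\qquad y_0=0, \tag{1.1}
$$

where $x_t,y_t\in\mathbb R^d$, and $v,w$ are standard Brownian motions, independent of each other and of $x_0$. The filter $\pi_t$ is the law of $x_t$ given the observations up to time $t$.

For linear Gaussian systems the conditional covariance is deterministic, so $d$ numbers describe $\pi_t$. For nonlinear systems the dependence on $d$ is much less clear. Particle filters collapse in high dimension [3]. Local particle filters avoid this under weak interaction, but they approximate only low-dimensional marginals [20].

The whole density can be computed from the Duncan–Mortensen–Zakai (DMZ) equation, or from its pathwise robust (PR-DMZ) form [6, 24]. Li, Wang, Yau and Zhang [15] stored the solution as a quantized tensor train (QTT). Meng, Wang, Yau and Zhang [16] studied the regularity behind this compression. They obtained a cost polynomial in $d$ and in the QTT rank, and tested the method on a cubic sensor chain up to $d=20$ and on a multi-mode chain. Later work treats correlated noise [17] and product approximations [25]. Rank bounds are known for Gaussian densities [21], and for nearest neighbour quantum and linear systems [1, 8, 14].

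On the negative side, Hazewinkel, Marcus and Sussmann [10] proved that the cubic sensor has no exact finite-dimensional filter. Ocone [19] brought Malliavin calculus to such questions. These results are qualitative. They do not say how the storage of an approximate filter must grow with $d$, nor whether some format could reach the size $d\,\mathrm{polylog}(d/\varepsilon)$ that a QTT of bounded rank would have.

This paper answers the question for the networks of Assumptions 2.1 and 2.2. These include the coefficients of both test problems of [16], provided the initial coordinates are independent. Fix $T>0$, and let $H(\varepsilon)$ be the least number of bits that describe $\pi_T$ within total variation distance $\varepsilon$, with probability at least $1/2$. For large $L=\log(d/\varepsilon)$ we prove

$$
d\,e^{c\sqrt{\log(d/\varepsilon)}}\ \le\ H(\varepsilon)\ \le\ d\,e^{C\sqrt{\log(d/\varepsilon)}}. \tag{1.2}
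$$

The upper bound (Theorem 4.1) holds on all these networks. The lower bound (Theorem 5.4) holds in two cases:

- on chains, whenever $\varepsilon\le1/3$ and $L\le d^2$;
- for $\varepsilon\le d^{-C}$, on any network in which half of the sites lie on disjoint directed paths of at least $\sqrt L$ sites.

Thus at fixed accuracy the filter of a chain takes $d\exp(\Theta(\sqrt{\log d}))$ bits. This holds for each model in the class and for typical observations. The lower bound applies to every format, including tensor networks, mixtures and neural networks.

The square root comes from the same balance in both directions. On a time step of length $e^{-k}$, clusters of more than $k$ sites contribute only $e^{-ck^2}$, and about $C^k$ numbers per site describe the smaller clusters. Conversely, a path of about $k$ sites carries $2^k$ independent functions of the estimation algebra. We show that Brownian observations move all the corresponding moments in independent directions by at least $e^{-Ck^2}$.

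The lower bound rests on three estimates. The first bounds derivatives of every order of the filter, uniformly in $d$. The second is a Norris-type lemma whose loss in the exponent is linear in the bracket length. The third is a decorrelation estimate for chains at any coupling strength, which turns constant global accuracy into local accuracy $d^{-c}$.

Section 2 introduces the model and the description length. Section 3 proves the a priori estimates. Section 4 constructs the sparse approximation, and Section 5 proves its optimality. Section 6 concludes.

## 2 Preliminaries

### 2.1 Network model

The sites $1,\dots,d$ are the vertices of a directed graph, and we write $i\leftarrow j$ if $j$ drives $i$. There are no loops, no two sites drive each other, and each site has at most $D$ neighbours. Distances and connectedness ignore directions. The *chain* is the graph $1\leftarrow2\leftarrow\dots\leftarrow d$. In (1.1) we take

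$$
f_i(x)=g(x_i)+\sum_{j:\,i\leftarrow j}\kappa(x_j),\qquad h_i(x)=h(x_i).
$$

The letter $h$ denotes both the scalar sensor and the vector $(h_i)$. Trigonometric polynomials are real and $2\pi$-periodic.

**Assumption 2.1.** Each of $g,\kappa$ is an affine function plus a trigonometric polynomial. The sensor $h$ is a polynomial of degree $p\ge2$ plus a trigonometric polynomial. The initial coordinates $x_0^i$ are independent, have Schwartz densities, and satisfy $\mathbb E\exp(|x_0^i|^2/K_0)\le2$.

**Assumption 2.2.** Neither $\kappa$ nor $h''$ is constant.

Assumption 2.1 holds throughout, and Assumption 2.2 is added in Section 5. The positive constants $c,C$ may change from line to line. They depend only on $g,\kappa,h,T,D,K_0$, as do the thresholds implicit in the word "large". We write $\mathbb P$ for the law of the model and $\mathbb Q$ for Wiener measure on observation paths.

**Lemma 2.3.** Let $X_i=1+\sup_{t\le T}|x_t^i|$. Then $\|X_i\|_{L^q}\le C\sqrt q$ for $q\ge1$. For any set $\mathsf G$ of $\ell$ sites,

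$$
\mathbb P\Big(\sum_{i\in\mathsf G}X_i^{2p}>C\ell\Big)\le Ce^{-\ell^c}.
$$

*Proof.* The variables $\xi_j=1+|x_0^j|+\sup_t|v^j_t|$ are independent and uniformly sub-Gaussian. Gronwall's inequality gives $X_i\le\sum_ja_{ij}\xi_j$, where $a=\exp(CT(I+\mathrm{Adj}))$ and $\mathrm{Adj}$ is the adjacency matrix. The row and column sums of $a$ are bounded, which proves the first claim.

By Jensen's inequality, $\sum_{\mathsf G}X_i^{2p}\le\sum_jb_j\xi_j^{2p}$ with $0\le b_j\le C$ and $\sum b_j\le C\ell$. By the Marcinkiewicz–Zygmund inequality, the centred sum has $L^q$ norm at most $Cq^{p+1/2}\sqrt\ell$. Apply Markov's inequality with $q$ a small power of $\ell$. ∎

The relative entropy of the law of $y$ with respect to $\mathbb Q$ is at most $\frac12\mathbb E\int_0^T|h(x_t)|^2dt\le Cd$. Hence

$$
\mathbb P\Big(\frac{d\mathbb P}{d\mathbb Q}(y)\le e^{Cd}\Big)\ge\frac9{10}. \tag{2.1}
$$

### 2.2 Pathwise robust DMZ equation

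Put

$$
\mathcal L_0=\tfrac12\Delta-\operatorname{div}(f\,\cdot)-\tfrac12|h|^2,\qquad \mathcal L(a)=e^{-a\cdot h}\mathcal L_0e^{a\cdot h}.
$$

The PR-DMZ equation is

$$
\partial_tu=\mathcal L(y_t)u,\qquad u_0=\sigma_0, \tag{2.2}
$$

where $\sigma_0$ is the density of $x_0$. The unnormalized conditional density is $\sigma_t=e^{y_t\cdot h}u_t$, and $\pi_t=\sigma_t/\int\sigma_t$.

For a continuous path $y$, weight the law of the signal by $\exp(\int_0^Th\cdot dy-\frac12\int_0^T|h|^2dt)$, with the first integral defined by parts. Write $\langle\cdot\rangle_y$ for the normalized expectation. By the Kallianpur–Striebel formula in Clark's form [2, 6], it is a version of $\mathbb E[\,\cdot\mid y]$.

We use the following standard facts for fixed $d$, and only qualitatively.

**Proposition 2.4.** For every continuous $y$, equation (2.2) has a propagator $S_y(t,s)$ on the Schwartz space, and Duhamel's formula holds. For $t>0$ the function $u_t$ is positive, and $e^{a\cdot h}u_t$ is a Schwartz function for every $a$, locally uniformly in $t$. If $0<s\le T$, $\varphi$ is a Schwartz function and $\eta$ has polynomial growth, then

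$$
\Big\langle\eta(x_T)\,\frac{e^{(y_s-y_T)\cdot h}\varphi}{\sigma_s}(x_s)\Big\rangle_y=\frac{\int\eta\,S_{y-y_T}(T,s)\varphi\,dx}{\int\sigma_T\,dx}. \tag{2.3}
$$

*Proof.* In this proof constants may depend on $d$ and $y$. We have $\mathcal L(y_t)=\frac12\Delta+F\cdot\nabla+U$, where $|F|\le C(1+|x|)^{p-1}$ and $U\le C-c|x|^{2p}$. All derivatives of the coefficients grow polynomially.

Define $S_y$ by the Feynman–Kac formula, with weight $\exp(\int F\cdot dB+\int(U-\frac12|F|^2))$ along a Brownian motion started at $x$. The exponential supermartingale inequality bounds every moment of this weight, uniformly in $x$. Itô's formula lets us insert a polynomial weight, or the factor $\exp(\theta(t-s)(1+|x|^2)^{(p+1)/2})$ with $\theta$ small. The new terms are absorbed by $-c|x|^{2p}$, so the second moment stays bounded.

Differentiation under the expectation gives the smoothness and decay. Itô's formula gives uniqueness and Duhamel's formula. Identity (2.3) follows from the Markov property and time reversal of the Brownian motion. ∎

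### 2.3 Description length and the QTT format

Let $d_{TV}(\mu,\nu)=\frac12\|\mu-\nu\|$, where $\|\cdot\|$ is the total variation norm.

**Definition 2.5.** The description length $H(\varepsilon)$ is the least integer $H$ for which there are $2^H$ signed measures $\nu_z$ on $\mathbb R^d$ with

$$
\mathbb P\big(\min_z d_{TV}(\pi_T,\nu_z)\le\varepsilon\big)\ge\tfrac12 .
$$

Suppose that a filter can, with probability $1/2$, reconstruct $\pi_T$ within $\varepsilon$ from its memory. Then it uses at least $H(\varepsilon)$ bits. Offline tables and computing time are free in this count. Randomized filters are covered by fixing a good seed.

A QTT with $2^\lambda$ grid points per direction has $d\lambda$ cores, each of size at most $r\times2\times r$, where $r$ bounds the ranks. With $b$ bits per entry it occupies at most $2d\lambda r^2b$ bits.

From now on $0<\varepsilon\le1/3$ and $L=\log(d/\varepsilon)$.

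## 3 A priori estimates uniform in the dimension

### 3.1 Derivatives of arbitrary order

Sobolev norms of a density typically scale exponentially with $d$. We therefore measure derivatives relative to the filter itself. The proof uses Bismut's method of shifting the path [4].

**Theorem 3.1.** For $t\in[T/2,T]$, $q\ge2$ and every multiindex $\gamma$ with $|\gamma|=n\ge1$,

$$
\Big(\mathbb E\int\Big|\frac{\partial^\gamma\pi_t}{\pi_t}\Big|^q\pi_t\,dx\Big)^{1/q}\le(nq)^{Cn}.
$$

*Proof.* Put $\theta_s=s/t$ and let $\zeta\in\mathbb R^d$. By Girsanov's theorem, the law of $(x+\theta\zeta,y)$ on $[0,t]$ has density $\Lambda_\zeta=e^{\lambda_\zeta}$ with respect to $\mathbb P$, where

$$
\lambda_\zeta=\int_0^ta_\zeta\cdot dv+\int_0^tb_\zeta\cdot dw-\frac12\int_0^t(|a_\zeta|^2+|b_\zeta|^2)\,ds,
$$

$$
a_\zeta=f(x-\theta\zeta)-f(x)+\zeta/t,\qquad b_\zeta=h(x-\theta\zeta)-h(x).
$$

Thus $\mathbb E\,G(x_t+\zeta,y)=\mathbb E[G(x_t,y)\Lambda_\zeta]$ for bounded $G$ that are smooth and compactly supported in the first argument.

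Take a version of $\lambda_\zeta$ that is smooth in $\zeta$. Each derivative of $\Lambda_\zeta$ is $\Lambda_\zeta$ times a polynomial in derivatives of $\lambda_\zeta$. Its $L^1$ norm is a moment under the shifted law, so it is locally bounded in $\zeta$. We may therefore differentiate at $\zeta=0$ and integrate by parts:

$$
(-1)^n\frac{\partial^\gamma\pi_t}{\pi_t}(x_t)=\mathbb E\big[\partial^\gamma\Lambda_0\mid x_t,\ y|_{[0,t]}\big].
$$

Here $\partial^\gamma\Lambda_0$ is a sum of at most $n^n$ products of factors $\partial^\beta\lambda_0$, whose orders add up to $n$. At most $D+1$ components of $a_\zeta$ or $b_\zeta$ depend on a given $\zeta_i$. The derivatives of order $j$ of $g,\kappa,h$ are bounded by $C^j(1+|x|)^p$. The Burkholder–Davis–Gundy inequality and Lemma 2.3 give $\|\partial^\beta\lambda_0\|_{L^{nq}}\le C^{|\beta|}(nq)^C$. The inequalities of Hölder and Jensen finish the proof. ∎

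### 3.2 Spatial decorrelation on chains

In this subsection the network is the chain. For a set $\mathsf B$ of sites, $x^{\mathsf B}$ denotes their paths and $\pi^{\mathsf B}$ the marginal of $\pi_T$. Two conditionally independent copies of the signal were used for filter stability in [12]. We combine them with cluster swapping, as in [22].

**Proposition 3.2.** Let $\mathsf B$ be an interval, and let $\mathsf O$ be the set of sites at distance more than $\ell$ from it. Then

$$
\mathbb E\,d_{TV}\big(\mathbb P(x^{\mathsf B}\in\cdot\mid y,x^{\mathsf O}),\ \mathbb P(x^{\mathsf B}\in\cdot\mid y)\big)\le Ce^{-\ell^c}.
$$

*Proof.* **(Step 1)** Consider the conditional law of $x$ given $y$, relative to independent Brownian motions with the given initial laws. Its density is a product of one-site factors and the bond factors

$$
\exp\int_0^T\kappa(x^{i+1})\,\big(dx^i-g(x^i)\,dt\big).
$$

Let $x,\bar x$ be independent samples from this law, with driving noises $v,\bar v$. The quantity to be bounded is the distance between the laws of $(y,x^{\mathsf B},x^{\mathsf O})$ and $(y,\bar x^{\mathsf B},x^{\mathsf O})$.

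Condition on $y$ and on all the unordered pairs $\{x^i,\bar x^i\}$. Let $s_i=\pm1$ record the order of the $i$th pair. The one-site factors do not depend on $s$, and the $i$th bond factor depends only on $s_is_{i+1}$. These products are therefore independent, and the overall sign is uniform. The mean of $s_is_{i+1}$ has modulus $\tanh(|\vartheta_i|/2)$, where

$$
\vartheta_i=\int_0^T\big(\kappa(x^{i+1})-\kappa(\bar x^{i+1})\big)(dv^i-d\bar v^i)+\int_0^T\big(\kappa(x^{i+1})-\kappa(\bar x^{i+1})\big)^2dt .
$$

There are at most two gaps between $\mathsf B$ and $\mathsf O$. Exchanging the copies on $\mathsf B$ reverses the relative sign across each gap. If these relative signs were uniform, the exchange would preserve the law of the signs on $\mathsf B\cup\mathsf O$. So the distance is at most the sum, over the gaps, of

$$
\mathbb E\prod_{i\in\mathsf G}\tanh(|\vartheta_i|/2),
$$

where $\mathsf G$ indexes $\ell$ consecutive bonds of the gap. By concavity of $\log\tanh$, it suffices to show that $\sum_{\mathsf G}|\vartheta_i|\le C\ell$ outside an event of probability $Ce^{-\ell^c}$.

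**(Step 2)** Both $(x,y)$ and $(\bar x,y)$ have law $\mathbb P$. By Lemma 2.3 we may restrict to the event that, in both copies, the integrals of $\kappa^2$ and $h^2$ over the sites of these bonds sum to at most $C\ell$. Apply the exponential martingale inequality for each choice of signs. On this event,

$$
\sum_{i\in\mathsf G}\Big|\int\kappa(x^{i+1})\,dv^i\Big|\le K\ell \tag{3.1}
$$

except with probability $2^\ell e^{-cK^2\ell}$. The same holds for $\bar x$.

For the mixed terms we change the measure. Let $i_0=\min\mathsf G$. Generate $(\bar x,y)$ with the sensors in $\mathsf G$ switched off and the edge $i_0-1\leftarrow i_0$ removed. Then draw $x$ from the original conditional law given $y$. In this experiment $(\bar v^i)_{i\in\mathsf G}$ is a Brownian motion independent of $(x,y)$. So (3.1) holds with $\bar v^i$ in place of $v^i$, with the same exceptional probability.

The true joint law has density $\exp(N+\frac12[N])$ with respect to the modified one. Here $N$ is the terminal value of a martingale of $(\bar x,y)$ under $\mathbb P$, and

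$$
[N]\le\sum_{i\in\mathsf G}\int h(\bar x^i)^2dt+\int\kappa(\bar x^{i_0})^2dt\le C\ell .
$$

So the density is at most $e^{C\ell}$, except with probability $e^{-c\ell}$. A large constant $K$ absorbs this factor. Exchanging the roles of the copies handles the remaining terms. ∎

**Corollary 3.3.** Let the interval $\mathsf A$ contain all sites within distance $\ell+1$ of $\mathsf B$. Let $\mathbb P^{\mathsf A}$ be the law of the chain formed by $\mathsf A$ alone. Let $\tilde\pi^{\mathsf B}$ be the marginal of its filter, which is a function of $y^{\mathsf A}$. Then

$$
\mathbb P(E)\le C\,\mathbb P^{\mathsf A}(E)^c\quad\text{for events }E\text{ determined by }(x^{\mathsf A},y^{\mathsf A}), \tag{3.2}
$$

and $\mathbb E\,d_{TV}(\pi^{\mathsf B},\tilde\pi^{\mathsf B})\le Ce^{-\ell^c}$.

*Proof.* Remove the edge that drives $\mathsf A$ from outside, if there is one. The density of $\mathbb P$ with respect to the resulting law is $\exp(N+\frac12[N])$, with $[N]=\int\kappa(x^j)^2dt$ for a single site $j$. By Lemma 2.3, it exceeds $e^u$ with $\mathbb P$-probability at most $Ce^{-cu}$. Hence $\mathbb P(E)\le e^u\mathbb P^{\mathsf A}(E)+Ce^{-cu}$, which gives (3.2).

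By the factorization in Step 1 above, the conditional law of $x^{\mathsf B}$ given $(y,x^{\mathsf O})$ is the same function in both chains. Apply Proposition 3.2 to each chain. Transfer the second bound to $\mathbb P$ by Markov's inequality and (3.2). ∎

## 4 Sparse approximation of the PR-DMZ solution

We record the propagator of each short time step through its local cluster weights. The stability argument in Step 3 is Dobrushin's induction for polymer models [7].

**Theorem 4.1.** Under Assumption 2.1 and for large $L$, there is a code of at most $d\,e^{C\sqrt L}$ bits from which $\pi_T$ is recovered within $\varepsilon$, with probability at least $1-\varepsilon$. The code has one record per time step, and each record depends only on the observation increments in that step. In particular $H(\varepsilon)\le d\,e^{C\sqrt L}$.

*Proof.* Put $k=\lceil4\sqrt L\rceil$, $N_T=\lceil e^k\rceil$, $\tau=T/N_T$ and $\eta=\tau^{1/4}$. Note that $L^C\eta\to0$ for every fixed $C$.

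**(Step 1: truncation.)** On a step $[t,t+\tau]$ write $x=x_t$. For $0\le u\le1$ set

$$
\zeta(u)=\frac{x_{t+\tau u}-x}{\sqrt\tau},\quad z=\zeta(1),\quad b(u)=\zeta(u)-uz,\quad \hat y(u)=\frac{y_{t+\tau u}-y_t}{\sqrt\tau}.
$$

Take Brownian motion with initial density $\sigma_0$ as the reference law of the signal. Under it, the bridges $b^i$ of all sites and steps are independent of each other and of the values at grid times. The conditional law given $y$ has density proportional to the product, over steps and sites, of $e^{\Xi_i}$, where

$$
\Xi_i=\sqrt\tau\int_0^1f_i\,d\zeta^i+\sqrt\tau\int_0^1h_i\,d\hat y^i-\frac\tau2\int_0^1(f_i^2+h_i^2)\,du .
$$

The integrands are evaluated at $x+\sqrt\tau\zeta(u)$.

Let $\chi_i$ be the indicator of the event that

$$
\Big|\int_0^1u^ab^\alpha\,d\theta\Big|\le L^{4(a+|\alpha|+1)}
$$

for all integers $a\ge0$, all $\theta\in\{u,b^i,\hat y^i\}$, and all multiindices $\alpha$ supported on $i$ and the sites driving it. This indicator does not depend on $(x,z)$. Call a signal path *regular* if $|x_i|\le L$, $|z_i|\le L$ and $\chi_i=1$ for all steps and sites.

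While the signal stays in $[-L,L]^d$, the components of $\zeta$ and $\hat y$ are Brownian motions with drift at most $1$. Apply Lemma 2.3 and the exponential martingale inequality, and sum over $(a,\alpha)$. Outside an event of probability $CdN_Te^{-cL^2}$, we get $\sup|\zeta^i|\le L$ and

$$
\Big|\int_0^1u^a\zeta^\alpha\,d\theta\Big|\le2(a+|\alpha|+1)L^{|\alpha|+1},\qquad\theta\in\{u,\zeta^i,\hat y^i\}.
$$

Substituting $b=\zeta-uz$ shows that the path is then regular. The same argument applies when $\zeta$ is a Brownian motion independent of $y$.

By Markov's inequality, two statements hold for a set of $y$ of probability at least $1-\varepsilon$:

- irregular paths have conditional probability at most $e^{-3L}$;
- the probabilities of $\{\chi_i=0\}$ under the reference bridges sum to at most $e^{-3L}$.

Fix such a $y$.

**(Step 2: local expansion.)** Consider polynomials in the variables $x_j,z_j,\cos x_j,\sin x_j$. Give them the norm $\sum|\text{coefficient}|\,L^{\text{degree}}$. It is submultiplicative, and it bounds the supremum on the box $|x_j|,|z_j|\le L$.

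Expand $f_i$, $h_i$ and their squares in Taylor series at $x$, and substitute $\zeta=uz+b$. This gives $\chi_i\Xi_i=\sum_{A\ge1}\tau^{A/2}\Xi_{i,A}$, where $\Xi_{i,A}$ has degree at most $CA$ and norm at most $L^{CA}$. The functions

$$
e_i=\exp(\chi_i\Xi_i)-1
$$

and their products have expansions of the same kind, since $A$ has fewer than $2^A$ compositions. In particular $|e_i|\le\eta$ on the box.

Let $\tilde\mu$ be the probability measure obtained by restricting all grid values to the box and replacing each $e^{\Xi_i}$ by $1+e_i$. Only boundedly many factors involve the bridges that determine a given $\chi_i$, and each factor lies in $[\frac12,2]$. So $\tilde\mu(\chi_i=0)$ is at most $C$ times the reference probability. Conditioned on regular paths, $\tilde\mu$ and the true conditional law coincide. Their distance is therefore at most $Ce^{-3L}$.

Integrating out the bridges leaves, for each step, the heat kernel times $\mathcal Z(x,z)=\mathbb E_b\prod_i(1+e_i)$.

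**(Step 3: clusters.)** Call two sites adjacent if their functions $e_i$ share a bridge, and call a connected set $\Gamma$ for this relation a cluster. At most $C^j$ clusters of size $j$ contain a given site. Put $W_\Gamma=\mathbb E_b\prod_{i\in\Gamma}e_i$, so that $|W_\Gamma|\le\eta^{|\Gamma|}$. By independence, $\mathcal Z$ is the sum of $\prod W_\Gamma$ over all families of disjoint, nonadjacent clusters.

Let $\mathcal Z(\Lambda)$ be this sum restricted to clusters in $\Lambda$, and let $\Gamma^+$ be $\Gamma$ together with its adjacent sites. For $i\in\Lambda$,

$$
\mathcal Z(\Lambda)=\mathcal Z(\Lambda\setminus i)+\sum_{i\in\Gamma\subset\Lambda}W_\Gamma\,\mathcal Z(\Lambda\setminus\Gamma^+).
$$

For any real weights with $|W_\Gamma|\le2\eta^{|\Gamma|}$ we have $\sum_{\Gamma\ni i}|W_\Gamma|2^{|\Gamma^+|}\le\frac12$. Induction on $|\Lambda|$ then gives $\frac12\le\mathcal Z(\Lambda)/\mathcal Z(\Lambda\setminus i)\le2$. Consequently

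$$
|\partial\log\mathcal Z/\partial W_\Gamma|\le2^{|\Gamma^+|}\le C^{|\Gamma|}. \tag{4.1}
$$

**(Step 4: the code.)** Set $\hat W_\Gamma=0$ for $|\Gamma|>k$. For $|\Gamma|\le k$, cut the expansion of $W_\Gamma$ after the order $\tau^{k/2}$. The error on the box is at most $\sum_{A>k}(L^C\sqrt\tau)^A\le\eta^k/2$.

What remains is a polynomial of degree at most $Ck$ in at most $Ck$ variables, so it has at most $C^k$ coefficients. Round each to $Ck^2$ bits, which gives $\hat W_\Gamma$ with $|W_\Gamma-\hat W_\Gamma|\le\eta^k$. The code lists these coefficients for all clusters and steps. Its length is at most $N_T\,d\,C^k\le d\,e^{C\sqrt L}$.

By (4.1), using $\hat W$ changes the logarithm of the unnormalized density of the grid values by at most

$$
N_T\,d\,(C\eta)^k\le d\,C^ke^{-k^2/4}\le\varepsilon/10 .
$$

The decoder normalizes this density and outputs its marginal at time $T$. The total error is at most $\varepsilon$. ∎

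## 5 Optimality of the approximation

Assumption 2.2 is now in force.

### 5.1 Functions in the estimation algebra

Let $\delta_0B=[\mathcal L_0,B]$ and $\delta_iB=-[h_i,B]$ act on differential operators $B$. A *word* is a product of these maps. A *block* is a directed path of $k+2$ sites, with $k\ge1$. Let $\mathcal R=\mathbb R[x,\cos x,\sin x]$.

The next lemma uses Wong's curvature bracket [23] and the identity $[[\mathcal L_0,\varphi],\psi]=\nabla\varphi\cdot\nabla\psi$, which is also the basis of [11].

**Lemma 5.1.** Label a block $1\leftarrow2\leftarrow\dots\leftarrow k+2$. There are functions $\psi_S$ and differential operators $P_S$ on the block, indexed by $S\in\{0,1\}^k$, with the following properties.

1. $\psi_S=A_Sh_1$, where $A_S$ is a combination of words of length at most $10k$ whose coefficients have absolute sum at most $64^k$.
2. $P_S\psi_{S'}=\mathbf 1_{\{S=S'\}}$, and $P_S$ annihilates every function that does not depend on $x_1$.
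3. $\psi_S$ and $P_S$ are tensor products of factors from a fixed finite list, with coefficients in $\mathcal R$.

*Proof.* We have $K_i:=[\mathcal L_0,h_i]=h'(x_i)(\partial_i-f_i)+\frac12h''(x_i)$. Since $i$ does not drive $i+1$,

$$
\beta_i:=[K_i,K_{i+1}]=h'(x_i)\,(h'\kappa')(x_{i+1}).
$$

Start from $\beta_1$ and apply $\psi\mapsto\nabla\beta_i\cdot\nabla\psi$ for $i=2,\dots,k+1$ in turn. At each stage only $x_i$ is common to the two factors. Then apply $\psi\mapsto[K_{j+1},\psi]=h'(x_{j+1})\partial_{j+1}\psi$ for each $j$ with $S_j=1$. The result is

$$
\psi_S=h'(x_1)\,\prod_{j=1}^k\varphi_{S_j}(x_{j+1})\ (h'\kappa')(x_{k+2}),\qquad \varphi_0=h''(h'\kappa')',\quad\varphi_1=h'\varphi_0'.
$$

The bracket with $[\mathcal L_0,\beta_i]$ is a signed sum of $16$ words of length $5$. The bracket with $K_j$ is a signed sum of $2$ words of length $2$. Since $\beta_1=-[K_2,\delta_0h_1]$, property 1 follows.

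Next we show that $\varphi_0,\varphi_1$ are linearly independent. For nonzero $u=\sum_\nu p_\nu(x)e^{\mathrm i\nu x}\in\mathcal R$, put $\deg u=(\nu,\deg p_\nu)$ with $\nu$ the largest frequency. Order these pairs lexicographically. The degree is additive on products, and it equals $(0,0)$ only for constants. For nonconstant $u$ we have $\deg u'\ge\deg u-(0,1)$.

By Assumption 2.2, $\deg h'>(0,1)$, and both $h'\kappa'$ and $\varphi_0$ are nonconstant. Hence $\deg\varphi_1>\deg\varphi_0$.

Finally, every linear functional on a finite-dimensional subspace of $\mathcal R$ is realized by a differential operator that maps this subspace to constants. Indeed, a polynomial in $\partial$ projects onto a given frequency $\nu$. Multiply by $e^{-\mathrm i\nu x}$, and extract the coefficient of $x^a$ by the finite sum $\sum_j(-x)^j\partial^{j+a}/(j!\,a!)$. Then take linear combinations and real parts.

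Apply this to the independent families $\{h',1\}$, $\{\varphi_0,\varphi_1\}$ and $\{h'\kappa'\}$. Tensor products of the resulting operators give $P_S$. ∎

### 5.2 A Norris-type lemma with linear loss

Iterating Norris's lemma [18] loses a fixed power at each bracket, which is too much here. We follow the Taylor expansion method of Kusuoka and Stroock [13] and make its dependence on the order explicit. As in [9], the estimate must hold for all coefficients at once, because ours are not adapted.

We use two classical inequalities.

- *A. A. Markov's inequality.* A polynomial $P$ of degree at most $M$ satisfies $|P'(0)|\le2M^2a^{-1}\sup_{[0,a]}|P|$.
- *The Carbery–Wright inequality* [5]. A polynomial $P$ of degree at most $M$ in Gaussian variables satisfies $\Pr(|P|<\alpha\|P\|_{L^2})\le C_0M\alpha^{1/M}$, where $C_0$ is universal. This extends to $L^2$ limits of such polynomials.

Let $\mathbb A$ be the real algebra generated by symbols $\delta_0,\dots,\delta_m$, with the relations

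$$
[\delta_i,\delta_j]=0,\qquad[\delta_i,[\delta_j,[\delta_l,\delta_0]]]=0\qquad(i,j,l\ge1).
$$

The maps of Section 5.1 satisfy these relations. Grade $\mathbb A$ by word length, and write $A_{<M}$ for the part of $A$ of degree below $M$. Let $\|A\|$ be the least absolute sum of coefficients in a representation of $A$ by words. For a linear functional $\phi$, let $\|\phi\|$ be the supremum of $|\phi|$ over words. Put

$$
\mathcal D(a)=e^{a\cdot\delta}\delta_0e^{-a\cdot\delta}=\delta_0+[a\cdot\delta,\delta_0]+\tfrac12[a\cdot\delta,[a\cdot\delta,\delta_0]].
$$

For a continuous path $\omega$ in $\mathbb R^m$ with $\omega(0)=0$, define formal series by

$$
\partial_rR(r',r)=R(r',r)\mathcal D(\omega(r)),\qquad R(r',r')=1,\qquad E(r)=R(0,r)e^{\omega(r)\cdot\delta}.
$$

Suppose that $r\le\varpi$ and $\sum_i\sup_{[0,r]}|\omega_i|\le\varpi$. If degree $j$ is given the weight $\varpi^{-j}$, then $\mathcal D(\omega)$ has norm at most $5/\varpi$ and $\omega\cdot\delta$ has norm at most $1$. Therefore

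$$
\text{the parts of degree $j$ of }R(r',r),\ E(r),\ E(r)^{-1}\text{ have norm at most }e^6\varpi^j. \tag{5.1}
$$

Moreover $E(r+r')=E(r)\tilde E(r')$, where $\tilde E$ is built from the increments of $\omega$ after time $r$.

**Lemma 5.2.** Let $n$ exceed a universal constant, and let $m\le n$ and $2\le M\le n$. Let $\mathcal C$ be a space of linear functionals, of dimension at most $n$, that vanish in degrees $\ge M$. With Wiener probability at least $1-e^{-n}$, we have $\sum_i\sup_{[0,1]}|\omega_i|\le n^2$ and

$$
\sup_{0\le r\le1}|\phi(E(r))|\ge n^{-13M}\|\phi\|\qquad\text{for all }\phi\in\mathcal C .
$$

*Proof.* **(Step 1: one functional.)** Put $G_0=\delta_0+\frac12\sum_{i\ge1}\delta_i^2$ and $G_i=G_0+\delta_i$. Itô's formula gives $dE=EG_0\,dr+\sum_iE\delta_i\,d\omega_i$.

Let $j<M$ and $s_1,\dots,s_j\in[0,1/M]$. On consecutive intervals of these lengths, give $\omega$ a drift equal to zero or to a coordinate vector. The Girsanov density has $L^2$ norm at most $2$, so

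$$
|\phi(e^{s_1G_{i_1}}\cdots e^{s_jG_{i_j}})|\le2V,\qquad V:=\max_{r\le1}\|\phi(E(r))\|_{L^2}.
$$

The expression inside the modulus is a polynomial of degree below $M$. A. A. Markov's inequality in each variable gives $|\phi(G_{i_1}\cdots G_{i_j})|\le2(2M^3)^MV$. On products of $M$ or more factors, $\phi$ vanishes.

Since $\delta_i=G_i-G_0$ and $\delta_0=G_0-\frac12\sum(G_i-G_0)^2$, we get

$$
\|\phi\|\le2(2m+1)^M(2M^3)^MV\le n^{5M}V.
$$

The variable $\phi(E(r))$ is a polynomial of degree below $M$ in $\omega$. Apply the Carbery–Wright inequality at a maximizing time, with $\alpha=n^{-2M}$:

$$
\Pr\big(\sup_{r\le1}|\phi(E(r))|<n^{-7M}\|\phi\|\big)\le\tfrac12. \tag{5.2}
$$

**(Step 2: repetition.)** Divide $[0,1]$ into $n^3$ equal intervals, with left endpoints $r_j$. The functional $\phi_j=\phi(E(r_j)\,\cdot)$ is known at time $r_j$. Brownian rescaling of the interval reduces its norm by a factor of at most $n^{3M}$. By (5.2), with conditional probability at least $1/2$, the supremum of $|\phi(E)|$ on this interval is at least $n^{-10M}\|\phi_j\|$.

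The event $\Omega_0=\{\sum_i\sup|\omega_i|\le n^2\}$ fails with probability at most $4ne^{-n^2/2}$. On $\Omega_0$, (5.1) gives $\|(E^{\pm1})_{<M}\|\le n^{2M}$, so $\|\phi_j\|\ge n^{-2M}\|\phi\|$. Hence

$$
\Pr\big(\Omega_0,\ \sup_{r\le1}|\phi(E(r))|<n^{-12M}\|\phi\|\big)\le2^{-n^3}.
$$

**(Step 3: a net.)** The unit sphere of $\mathcal C$ has a net of mesh $\frac12n^{-14M}$ with at most $n^{15n^2}$ points. Take a union bound over the net. On $\Omega_0$, passing to the nearest net point changes $\phi(E(r))$ by at most $\frac12n^{-12M}$. The total failure probability is at most $4ne^{-n^2/2}+n^{15n^2}2^{-n^3}\le e^{-n}$. ∎

### 5.3 Small-ball estimate

**Theorem 5.3.** There is a constant $A\ge1$ such that the following holds for large $k$. Let $\mathsf B$ be a union of $J\le e^{k^2}$ disjoint blocks. There is a set $\mathcal G$ of observation paths with $\mathbb P(\mathcal G)\ge1-e^{-k^2}$ such that, for every signed measure $\nu$,

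$$
\mathbb Q\big(y\in\mathcal G,\ d_{TV}(\pi^{\mathsf B},\nu)\le e^{-Ak^2}\big)\le\exp(-J2^k).
$$

*Proof.* Put $M=40k$ and $N=J2^k$. Let $\psi=(\psi_1,\dots,\psi_N)$ list the functions of Lemma 5.1 for all the blocks, and let $\Phi(y)=\int\psi\,d\pi_T\in\mathbb R^N$.

**(Step 1: the operators involved.)** Call $x^\alpha e^{\mathrm i\beta\cdot x}\partial^\gamma$ a monomial of degree $|\alpha|+|\beta|+|\gamma|$. Let $i$ be the first site of a block, and call the sites within distance $M+3$ of $i$ *nearby*.

The operator $\mathcal L_0$ is a sum of terms on one site or one edge, and terms with disjoint supports commute. So if $\mathsf a$ is a word of length at most $M+2$, then $\mathsf ah_i$ is a signed sum of at most $k^{Ck}$ products of at most $M+3$ local terms. Each product lives on a connected set of at most $M+3$ sites containing $i$.

Multiply these products out from right to left. Each factor raises the degree by at most $C$ and multiplies the coefficient sum by at most $(Ck)^C$. Thus $\mathsf ah_i$ is a combination of monomials of degree at most $Ck$ on such sets, with coefficient sum at most $k^{Ck}$. The same is true of $\psi_S$, of the adjoints $P_S^*$, and of $e^{a\cdot h}(\mathsf ah_i)e^{-a\cdot h}$ when $|a_j|\le1$ at nearby sites.

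There are at most $C^k$ such sets, and at most $C^k$ such monomials on each. Let $\mathfrak P$ collect these monomials for all the blocks. Choose an integer $n\in[e^k,e^{Ck}]$ that exceeds $M$, the number of monomials per block, and the number of nearby sites.

**(Step 2: the good set.)** Put $\rho=n^{-36}$ and $\omega(r)=y_{T-r}-y_T$. Cut $[T-\rho^2,T]$ into $n^{66M}$ equal intervals. For each interval and each block, let $e_l$ be the path in the channel of the first site whose derivative is the $L^2$-normalized indicator of the interval. There are at most $e^{Ck^2}$ indices $l$. Put

$$
\xi_l=\int\dot e_l\cdot dy,\qquad Z_l=\int\dot e_l\cdot h(x_t)\,dt,\qquad \mathcal K(t)=\sum_{\mathfrak p\in\mathfrak P}\Big\langle\Big|\frac{\mathfrak p\sigma_t}{\sigma_t}(x_t)\Big|^2\Big\rangle_y .
$$

Let $\Lambda_\rho$ be the automorphism $\delta_0\mapsto\rho^2\delta_0$, $\delta_j\mapsto\rho\delta_j$. Define $\mathcal G$ by the following conditions.

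- **(G1)** $\mathcal K(T)+\rho^{-2}\int_{T-\rho^2}^T\mathcal K(t)\,dt\le e^{4k^2}$.
- **(G2)** For each block, the nearby components of $\rho^{-1}\omega(\rho^2\cdot)$ satisfy the conclusion of Lemma 5.2. Here $\mathcal C$ consists of the functionals $B\mapsto\lambda((\Lambda_\rho B)_{<M}h_i)$ on $\mathbb A$, where $\lambda$ is any linear functional on operators.
- **(G3)** $|\xi_l|\le k^2$ for all $l$.
- **(G4)** $\langle e^{|Z_l|}\rangle_y\le e^{Ck^2}$ for all $l$.

Theorem 3.1 and Lemma 2.3 give $\mathbb E\mathc{K}(t)\le Jk^{Ck}$, so (G1) fails with probability at most $e^{-2k^2}$. The same bound holds for (G2) and (G3), as follows.

Under $\mathbb Q$, these conditions fail for a given block with probability at most $e^{-ck^4}$. They concern only nearby increments on $[T-\rho^2,T]$. Given the signal, the density of these increments has second moment $e^I$, where $I=\sum_{j\text{ nearby}}\int_{T-\rho^2}^Th_j^2dt$. By Lemma 2.3, $\mathbb P(I>1)\le Ce^{-n^c}$. The Cauchy–Schwarz inequality and a union bound over the blocks give the claim.

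Finally,

$$
\mathbb E\big[e^{\mp\xi_l}\langle e^{\pm Z_l}\rangle_y\big]=\mathbb E\,e^{\mp\int\dot e_l\cdot dw}=e^{1/2}.
$$

So on (G3), condition (G4) fails with probability at most $e^{-2k^2}$, by Markov's inequality. Altogether $\mathbb P(\mathcal G)\ge1-e^{-k^2}$.

**(Step 3: a large bracket.)** Fix $y\in\mathcal G$ and a unit vector $a\in\mathbb R^N$. Let $\eta=a\cdot(\psi-\Phi(y))$ and $\varsigma^2=\int\eta^2d\pi_T$.

By Lemma 5.1, each coordinate of $a$ equals $\int(P_S\eta)\pi_T=\int\eta\,P_S^*\pi_T$ for the corresponding $P_S$. By (G1) it is at most $k^{Ck}e^{2k^2}\varsigma$ in modulus. Hence

$$
\varsigma\ge e^{-3k^2}. \tag{5.3}
$$

For a differential operator $B$ and $0\le r\le\rho^2$, put

$$
\phi_r(B)=\frac{\int\eta\,S_{y-y_T}(T,T-r)\,B(e^{y_T\cdot h}u_{T-r})\,dx}{\int\sigma_T\,dx}.
$$

The function $e^{y_T\cdot h}u$ solves the PR-DMZ equation for the path $y-y_T$. So Duhamel's formula gives

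$$
\frac d{dr}\phi_r(B)=\phi_r([\mathcal L(\omega(r)),B])=\phi_r(\mathcal D(\omega(r))B). \tag{5.4}
$$

For the operators used below, only nearby sites contribute to $\mathcal D$. By (2.3),

$$
\phi_r(B)=\Big\langle\eta(x_T)\,\frac{e^{\omega(r)\cdot h}Be^{-\omega(r)\cdot h}\sigma_{T-r}}{\sigma_{T-r}}(x_{T-r})\Big\rangle_y .
$$

The Cauchy–Schwarz inequality, Step 1 and (G1) now give

$$
\Big(\rho^{-2}\int_0^{\rho^2}\max_{|\mathsf a|\le M+2}|\phi_r(\mathsf ah_i)|^2dr\Big)^{1/2}\le e^{3k^2}\varsigma. \tag{5.5}
$$

On the other hand, $\phi_0(a\cdot\psi)=\varsigma^2$. By Lemma 5.1 and (5.3), there are a block, with first site $i$, and a word $\mathsf a$ of length at most $M/4$ such that

$$
|\phi_0(\mathsf ah_i)|\ge N^{-1/2}64^{-k}\varsigma^2\ge n^{-M}\varsigma .
$$

**(Step 4: a large derivative.)** Note that $E(r)_{<M}h_i=R(0,r)_{<M}h_i$, because $\delta_jh_i=0$ for $j\ge1$. Condition (G2) and Brownian scaling yield

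$$
\sup_{r\le\rho^2}|\phi_0(R(0,r)_{<M}h_i)|\ge n^{-13M}\rho^{M/2}n^{-M}\varsigma=n^{-32M}\varsigma. \tag{5.6}
$$

We compare this with $\phi_r(h_i)$. Write $R=R(r',r)$ and $\mathcal D=\mathcal D(\omega(r'))$, so that $\partial_{r'}R=-\mathcal DR$. By (5.4),

$$
\frac d{dr'}\phi_{r'}(R_{<M}h_i)=\phi_{r'}\big((\mathcal DR_{<M}-(\mathcal DR)_{<M})h_i\big).
$$

The element $\mathcal DR_{<M}-(\mathcal DR)_{<M}$ has degrees between $M$ and $M+2$. By (5.1) with $\varpi=n^2\rho$, its norm is at most $C(n^2\rho)^{M-1}$. Integrate over $r'\in[0,r]$ and use (5.5):

$$
|\phi_r(h_i)-\phi_0(R(0,r)_{<M}h_i)|\le n^{3M}\rho^M\varsigma=n^{-33M}\varsigma .
$$

With (5.6), this gives $\sup_r|\phi_r(h_i)|\ge\frac12n^{-32M}\varsigma$. By (5.4) and (5.5), the oscillation of $\phi_r(h_i)$ on each small interval is at most $5n^{-33M}e^{3k^2}\varsigma\le\frac14n^{-32M}\varsigma$. So on one small interval $\phi_r(h_i)$ has constant sign and modulus at least $\frac14n^{-32M}\varsigma$.

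From the definition of $\langle\cdot\rangle_y$,

$$
\Phi\Big(y+\sum_lt_le_l\Big)=\frac{\langle\psi(x_T)e^{\sum t_lZ_l}\rangle_y}{\langle e^{\sum t_lZ_l}\rangle_y}. \tag{5.7}
$$

For $e_l$ in channel $i$, it follows that $a\cdot\partial_l\Phi=\langle\eta(x_T)Z_l\rangle_y=\int\dot e_l^{\,i}(T-r)\,\phi_r(h_i)\,dr$. We conclude that

$$
\max_l|a\cdot\partial_l\Phi(y)|\ge e^{-Ck^2}\qquad\text{for all }y\in\mathcal G\text{ and all unit vectors }a. \tag{5.8}
$$

**(Step 5: volume.)** For $y\in\mathcal G$, choose a set $\mathcal I$ of $N$ indices that maximizes $|\det(\partial_l\Phi)_{l\in\mathcal I}|$. By Cramer's rule, every other column is a combination of these with coefficients of modulus at most $1$. So (5.8) shows that this $N\times N$ matrix has least singular value at least $e^{-Ck^2}$. There are at most $e^{Ck^2N}$ possible sets $\mathcal I$.

If $\sum|t_l|\le\frac14$, then (G4) and convexity give $\langle e^{4|\sum t_lZ_l|}\rangle_y\le e^{Ck^2}$. By Jensen's inequality the denominator in (5.7) is then at least $e^{-Ck^2}$. By Hölder's inequality and (G1), the second derivatives of (5.7) are at most $e^{Ck^2}$.

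Fix $\mathcal I$. Under $\mathbb Q$, the variables $(\xi_l)_{l\in\mathcal I}$ are standard Gaussian and independent of $y-\sum_{\mathcal I}\xi_le_l$. Condition on the latter. Cover $[-k^2,k^2]^N$ by cubes of side $e^{-C_1k^2}$, with $C_1$ large. Suppose that a cube contains a point of $\mathcal G$ with index set $\mathcal I$. Then the two derivative bounds give, throughout that cube,

$$
|\Phi(\xi)-\Phi(\xi')|\ge e^{-Ck^2}|\xi-\xi'| .
$$

Now let $y,y'\in\mathcal G$ both have $\pi^{\mathsf B}$ within $e^{-Ak^2}$ of $\nu$. The Cauchy–Schwarz inequality and (G1) give $|\Phi(y)-\Phi(y')|\le e^{(C-A/2)k^2}$. So in each such cube, the points in question fill a volume of at most $e^{(C-A/2)k^2N}$.

The Gaussian density is at most $1$. Summing over cubes and over $\mathcal I$ bounds the probability by $e^{(C-A/2)k^2N}$, with $C$ independent of $A$. Take $A=2C+2$. ∎

### 5.4 The lower bound

**Theorem 5.4.** Let Assumptions 2.1 and 2.2 hold, let $\varepsilon\le1/3$, and let $L=\log(d/\varepsilon)$ be large. There are constants $c,C_*>0$ such that

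$$
H(\varepsilon)\ge d\,e^{c\sqrt L}
$$

in each of the following cases.

**(a)** $\varepsilon\le d^{-C_*}$, and at least $d/2$ sites lie on disjoint directed paths of at least $\sqrt L$ sites each.

**(b)** The network is the chain, and $L\le d^2$.

*Proof.* Let $\nu_z$ be $2^H$ measures as in Definition 2.5.

**Case (a).** Take $C_*=4A$ and $k=\lfloor\sqrt{L/(2A)}\rfloor$. Then $\varepsilon\le e^{-Ak^2}$ and $d\le e^{k^2}$. The paths contain $J\ge d/(4(k+2))$ disjoint blocks. Theorem 5.3 and (2.1) give

$$
\tfrac12-\tfrac1{10}-e^{-k^2}\le e^{Cd}\,2^H\exp(-J2^k).
$$

Hence $H\ge J2^k-Cd\ge d\,e^{c\sqrt L}$.

**Case (b). (Step 1: localization.)** Take $k=\lfloor\sqrt{L/(4A)}\rfloor$. Let $\ell=\lceil L^{C_2}\rceil$, with $C_2\ge1$ so large that the bounds $Ce^{-\ell^c}$ of Section 3.2 are below $e^{-10L}$. If $d<3\ell$, then case (a) applies.

Otherwise choose $J\ge d/(6\ell)$ disjoint intervals $\mathsf A_j$ of $3\ell$ sites, each with a block $\mathsf B_j$ in its middle. Let $\tilde\pi^{\mathsf B_j}$ be as in Corollary 3.3. Let $\mathcal G_j$ be the set given by Theorem 5.3 for the chain $\mathsf A_j$ and the single block $\mathsf B_j$. Call $y$ *typical* if:

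- $y^{\mathsf A_j}\in\mathcal G_j$ for at least $3J/4$ indices $j$;
- $d_{TV}(\pi^{\mathsf B_j},\tilde\pi^{\mathsf B_j})\le e^{-L}$ for all $j$;
- $d_{TV}(\pi^{\mathsf B_j\cup\mathsf B_{j'}},\pi^{\mathsf B_j}\otimes\pi^{\mathsf B_{j'}})\le1/d$ for all $j\ne j'$;
- the bound in (2.1) holds.

By Proposition 3.2, Corollary 3.3 and Markov's inequality, $y$ is typical with probability at least $3/4$.

**(Step 2: from global to local accuracy.)** Let $\pi,\pi'$ be the filters of two typical paths, both within $\varepsilon$ of the same $\nu_z$. Put $t_j=d_{TV}(\pi^{\mathsf B_j},\pi'^{\mathsf B_j})$. Choose events $E_j$, depending on the sites of $\mathsf B_j$, with $\pi(E_j)-\pi'(E_j)=t_j$.

By the third property, $\sum_j\mathbf 1_{E_j}$ has variance at most $2J$ under each measure. Its two means differ by $\sum t_j$. The measure $\pi\wedge\pi'$ has mass at least $1-2\varepsilon\ge1/3$. Integrating against it gives $\frac13(\sum t_j)^2\le8J$. Since also $t_j\le2\varepsilon$,

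$$
\frac1J\sum_jt_j\le\min\big(2\varepsilon,\,5J^{-1/2}\big)\le4(\varepsilon/J)^{1/3}\le\tfrac18e^{-L/4}.
$$

So $t_j\le\frac12e^{-L/4}$ for at least $3J/4$ indices.

**(Step 3: counting.)** For each $z$, fix one such $\pi'$, if there is one. By Step 2, every typical $y$ with $d_{TV}(\pi_T,\nu_z)\le\varepsilon$ belongs to at least $J/2$ of the events

$$
\big\{y^{\mathsf A_j}\in\mathcal G_j,\ \ d_{TV}(\tilde\pi^{\mathsf B_j},\pi'^{\mathsf B_j})\le e^{-Ak^2}\big\}.
$$

These events involve disjoint observation channels, so they are independent under $\mathbb Q$. By Theorem 5.3, each has probability at most $\exp(-2^k)$. Therefore

$$
\tfrac14\le e^{Cd}\,2^H\,2^J\exp(-2^{k-1}J).
$$

It follows that $H\ge d\,(2^{k-1}/(6\ell)-C)\ge d\,e^{c\sqrt L}$. ∎

### 5.5 The cubic sensor and the multi-mode problem

After rescaling time and the observations, the two test problems of [16] are chains. Up to nonzero constant factors, their coefficients are as follows.

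| Problem | $g(x)$ | $\kappa(x)$ | $h(x)$ |
|---|---|---|---|
| Cubic sensor | $\sin x-0.6x$ | $x$ | $x^3$ |
| Multi-mode | $\sin x$ | $\sin x$ | $x^2+\cos x$ |

These coefficients satisfy Assumptions 2.1 and 2.2 in every dimension. The initial density proportional to $e^{-5|x|^4}$, used for the cubic sensor in [16], is not a product and is not covered.

**Corollary 5.5.** Consider either chain, with an initial law as in Assumption 2.1. Let $\varepsilon\le1/3$, and let $L\le d^2$ be large. Then (1.2) holds.

Moreover, suppose that a QTT filter has accuracy $\varepsilon$ in total variation at time $T$, with probability at least $1/2$. Suppose also that its word length and its number of binary digits per coordinate are bounded by a fixed power of $L$. Then, for $L$ large enough in terms of this power, its rank bound satisfies $r\ge e^{c\sqrt L}$.

*Proof.* Combine Theorems 4.1 and 5.4(b) with the count $2d\lambda r^2b\ge H(\varepsilon)$ from Section 2.3. ∎

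**Remark 5.6.** The constant $c$ produced by the proof is small, so the corollary is consistent with the good performance reported in [16] for $d\le20$. It does show that the rank in the cost estimates of [16] cannot stay bounded, or polylogarithmic, as $d\to\infty$, if the whole density is to remain accurate.

## 6 Conclusions

For the nonlinear chains considered here, the filter takes $d\exp(\Theta(\sqrt{\log(d/\varepsilon)}))$ bits at every accuracy $\varepsilon\le1/3$ for which $\log(d/\varepsilon)$ is large and at most $d^2$. The same order holds for $\varepsilon\le d^{-C}$ on networks of bounded degree with enough long directed paths. In these regimes the storage is nearly linear in the dimension, but the cost per coordinate exceeds every power of the logarithm, whatever the format.

The results concern a fixed horizon and the whole density in total variation. They give no lower bound for a single conditional mean. The code of Section 4 is not a tensor train, and no bound on its decoding time is claimed. The best constant in the exponent remains open, as does the lower bound at constant accuracy on networks other than chains.

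## References

1. I. Arad, A. Kitaev, Z. Landau and U. Vazirani. An area law and sub-exponential algorithm for 1D systems. arXiv:1301.1162.
2. A. Bain and D. Crisan. *Fundamentals of Stochastic Filtering*. Springer, 2009.
3. T. Bengtsson, P. Bickel and B. Li. Curse-of-dimensionality revisited: collapse of the particle filter in very large scale systems. arXiv:0805.3034.
4. J.-M. Bismut. Martingales, the Malliavin calculus and hypoellipticity under general Hörmander's conditions. *Z. Wahrsch. Verw. Gebiete* 56 (1981).
5. A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8 (2001).
6. J. M. C. Clark. The design of robust approximations to the stochastic differential equations of nonlinear filtering. In *Communication Systems and Random Process Theory*, 1978.
7. R. L. Dobrushin. Estimates of semi-invariants for the Ising model at low temperatures. *Amer. Math. Soc. Transl. Ser. 2* 177 (1996).
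8. P. Gelß, S. Matera, R. Schneider and A. Uschmajew. On low-rank tensor train approximability for linear nearest neighbor systems. arXiv:2607.06453.
9. M. Hairer and J. C. Mattingly. A theory of hypoellipticity and unique ergodicity for semilinear stochastic PDEs. *Electron. J. Probab.* 16 (2011).
10. M. Hazewinkel, S. I. Marcus and H. J. Sussmann. Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem. *Systems Control Lett.* 3 (1983).
11. J. Kang, A. Salmon and S. S.-T. Yau. Nonexistence of finite-dimensional estimation algebras on closed smooth manifolds. arXiv:2410.08689.
12. M. L. Kleptsyna and A. Yu. Veretennikov. On discrete time ergodic filters with wrong initial data. *Probab. Theory Related Fields* 141 (2008).
13. S. Kusuoka and D. Stroock. Applications of the Malliavin calculus, Part II. *J. Fac. Sci. Univ. Tokyo Sect. IA Math.* 32 (1985).
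14. T. Kuwahara, Á. M. Alhambra and A. Anshu. Improved thermal area law and quasilinear time algorithm for quantum Gibbs states. *Phys. Rev. X* 11 (2021).
15. S. Li, Z. Wang, S. S.-T. Yau and Z. Zhang. Solving nonlinear filtering problems using a tensor train decomposition method. *IEEE Trans. Automat. Control* 68 (2023).
16. Y. Meng, Z. Wang, S. S.-T. Yau and Z. Zhang. Regularity estimate and sparse approximation of pathwise robust Duncan–Mortensen–Zakai equation. arXiv:2509.19093.
17. Y. Meng, S. S.-T. Yau and Z. Zhang. Tensor train methods for high-dimensional nonlinear filtering problems with correlated noise. arXiv:2605.25677.
18. J. Norris. Simplified Malliavin calculus. In *Séminaire de Probabilités XX*, Lecture Notes in Math. 1204, 1986.
19. D. Ocone. Stochastic calculus of variations for stochastic partial differential equations. *J. Funct. Anal.* 79 (1988).
20. P. Rebeschini and R. van Handel. Can local particle filters beat the curse of dimensionality? *Ann. Appl. Probab.* 25 (2015).
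21. P. B. Rohrbach, S. Dolgov, L. Grasedyck and R. Scheichl. Rank bounds for approximating Gaussian densities in the tensor-train format. arXiv:2001.08187.
22. S. Sheffield. *Random Surfaces*. Astérisque 304, 2005.
23. W. S. Wong. On a new class of finite dimensional estimation algebras. *Systems Control Lett.* 9 (1987).
24. S.-T. Yau and S. S.-T. Yau. Real time solution of the nonlinear filtering problem without memory II. *SIAM J. Control Optim.* 47 (2008).
25. J. Zhang, Z. Sun, Y. Chen and S.-T. Yau. Solving arbitrarily high-dimensional nonlinear filtering problem in real time via mean-field approximation. arXiv:2612.38861.
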